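\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\overline{\mathcal{H}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\begin{frontmatter}

\title{Fast rates for generalized Bayesian learning on non-convex classes with a stick-breaking prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
High-probability fast rates for generalized Bayes estimators are usually derived from Bernstein's condition, which can fail on a non-convex hypothesis class.
We show that a change of prior removes this obstacle.
From any prior on the class, we build a stick-breaking prior on finite mixtures of hypotheses.
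Suppose that the risk is convex, that loss differences have an envelope with a moment of order greater than one, and that Bernstein's condition holds on line segments.
Then the tempered posterior satisfies an oracle inequality with leading constant one, whatever the shape and size of the class.
Under additional Lipschitz and entropy conditions, tempering is unnecessary.
For a bounded exp-concave loss and $M$ hypotheses, the tempered posterior mean has excess risk $\mathcal{O}(\log(M/\delta)/n)$ with probability $1-\delta$, which is the optimal rate of aggregation.
For the square loss on $L_2$-bounded classes, we also find a sharp threshold for the small-ball method.
If truncation retains more than half of the second moment of every difference of mixtures, and the optimal residual has $p>2$ moments, then a tuned posterior mean attains the rate $(\log M/n)^{1-2/p}$, which cannot be improved in general.
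Below one half, no estimator is uniformly consistent.
\end{abstract}

\begin{keyword}
Bayesian learning \sep posterior concentration \sep fast rate \sep stick-breaking prior \sep aggregation \sep small-ball condition
\end{keyword}

\end{frontmatter}

\section{Introduction}

Posterior concentration is the main tool for giving Bayesian procedures frequentist guarantees.
In learning theory, the likelihood is replaced by the exponential of a loss, and one asks how quickly the risk under the resulting posterior approaches the best risk in the hypothesis class.
Rates faster than $n^{-1/2}$ are typically obtained from Bernstein's condition \cite{BM} or from a related condition \cite{Zhang,GM}.
These conditions say that a hypothesis with nearly optimal risk has nearly the same loss as an optimal one.

Ho, Nguyen, Dinh and Nguyen \cite{Ho} extended this theory to heavy-tailed losses, irregular classes and multiple optimal hypotheses, using the multi-scale Bernstein condition of \cite{Dinh}.
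This condition still restricts the position of the unknown distribution relative to the class.
It allows only finitely many distinct optimal losses, and its constants blow up near a tie.
The difficulty is real.
For the bounded square loss and a uniform prior on $M$ hypotheses, the posterior mean is suboptimal in probability at every temperature \cite{LM13,HRW}.
Even for a fixed distribution and a smooth one-parameter model, the excess risk under the posterior can be of order $n^{-2/3}$ \cite{Watanabe}.

We show that the difficulty can be removed by changing only the prior.
The new prior draws a geometric number of hypotheses from the original one and averages them with geometrically decreasing weights.
The loss and the updating rule stay the same.
For convex risks, we then need Bernstein's condition only on line segments, where it follows from the curvature of the loss and from moment bounds.
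Our main results are as follows.

\begin{itemize}
\item Under this condition and a moment bound on the envelope, the tempered posterior and its mean satisfy an oracle inequality on every class (Theorems \ref{thm:post} and \ref{thm:rate}).
For bounded exp-concave losses, this gives the optimal rate of aggregation at every confidence level.
For Lipschitz losses and bounded classes of logarithmic entropy, the untempered posterior has the same guarantee up to logarithms, with no tuning.
\item Both ingredients are needed.
For bounded losses, the segment condition is necessary for learning two-point classes at the corresponding rate, locally uniformly, with estimators in the convex hull (Theorem \ref{thm:nec}).
For the square loss, no fixed prior on mixtures of a bounded number of hypotheses attains the optimal rate (Theorem \ref{thm:short}).
\item The paper \cite{Ho} asks whether the small-ball method can be adapted to classes whose optimal hypothesis need not be unique.
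For the square loss on $L_2$-bounded classes, the answer depends on a constant $\rho$ that quantifies the small-ball condition.
If $\rho>1/2$ and the optimal residual has $p>2$ moments, a tuned Bayes estimator attains a rate that no estimator can improve in general.
If $\rho<1/2$, uniform consistency is impossible (Theorems \ref{thm:sb} and \ref{thm:lower}).
\end{itemize}

\paragraph{Related work}
For the bounded square loss, the best possible excess risk over $M$ hypotheses is of order $\log(M)/n$ \cite{Tsybakov}.
In expectation, it is attained by progressive mixtures and, as was recently proved, by the tempered posterior mean \cite{HRW}.
Audibert \cite{Aud09} found the optimal rates in expectation under moment conditions.
Such bounds do not give bounds in probability, because the excess risk of an improper estimator can be negative.
Optimal bounds in probability are known for the star algorithm \cite{Aud07}, a two-stage risk minimizer \cite{LM09}, $Q$-aggregation \cite{LR,MVZ}, and sequential prediction with shifted losses \cite{HZC}.
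For bounded exp-concave losses our rate is therefore not new.
What is new, to our knowledge, is that a posterior for the original loss attains it.
Dirichlet priors on aggregation weights were studied in \cite{YD}, where the posterior contracts around the best convex or linear combination.

For heavy tails, the closest work is Mendelson's tournament procedure \cite{Men19}.
He assumes uniform integrability and notes that his argument needs a lower isometry constant close to one, which the small-ball condition of \cite{Men15} does not provide.
Under a further bound on the interaction between the noise and the class, he obtains faster rates and better confidence than Theorem \ref{thm:sb}.
Our results locate the critical constant at one half.

Several ideas in our proofs have earlier sources.
Comparison with a point between two hypotheses underlies \cite{Aud07,HZC,Men19}, and the resulting offset inequalities are developed in \cite{LRS,KRV}.
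The change of measure follows \cite{Zhang}.
The distributional identity for our prior is of the kind used by Sethuraman \cite{Seth}, and geometric weights appear in \cite{FMW}.

\section{Mathematical framework}
\label{sec:framework}

We mostly keep the notation of \cite{Ho}.
The data $D=\{Z_1,\dots,Z_n\}$ are independent copies of $Z=(X,Y)\sim P$.
We write $Pu=\E u(Z)$ and $P_nu=n^{-1}\sum_i u(Z_i)$.
The hypothesis class $\cH$ is a set of functions that is bounded in a separable space $L_2(\mathcal{X},\zeta)$.
Its convex hull $\bH$ consists of all averages $\int h\,dq(h)$, where $q$ is a probability measure on $\cH$.
For $f\in\bH$, let $\ell_f=\ell(\cdot,f)$ be the loss, $\ell_D(f)=P_n\ell_f$ the empirical loss and $R(f)=P\ell_f$ the risk.
We put
\[
\gamma^*=\inf_{h\in\cH}R(h),\qquad \cH_\gamma=\{h\in\cH:R(h)\le\gamma\}.
\]
All functions and suprema below are assumed to be measurable.

Let $\mu$ be a prior on $\cH$ and let $v\in(0,1/2]$.
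Draw $h_1,h_2,\dots$ independently from $\mu$, and draw an independent integer $N$ with $\mathbb{P}(N=k)=2^{-k}$ for $k\ge1$.
The \emph{stick-breaking prior} $\pi$ is the law of
\begin{equation}
\sum_{j=1}^{N-1}v(1-v)^{j-1}h_j+(1-v)^{N-1}h_N.
\label{eq:prior}
\end{equation}
We take $v=1/2$ everywhere except in Lemma \ref{lem:key} and Theorem \ref{thm:sb}.
Separating the cases $N=1$ and $N\ge2$ shows that, for every $\varphi\ge0$,
\begin{equation}
\int\varphi\,d\pi=\frac12\int\varphi\,d\mu+\frac12\iint\varphi\big((1-v)f+vh\big)\,d\pi(f)\,d\mu(h).
\label{eq:self}
\end{equation}

For $\eta>0$, the \emph{generalized posterior} and the \emph{generalized Bayes estimator} are
\[
d\Pi_D(f)\propto e^{-\eta n\ell_D(f)}\,d\pi(f),\qquad \hat h=\int f\,d\Pi_D(f).
\]
The untempered case $\eta=1$ is the one considered in \cite{Ho}.

\begin{Assumption}[Convex risk]
The risk $R$ is finite, convex and continuous on $\bH$.
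\label{as:convex}
\end{Assumption}

Continuity is used only to apply Jensen's inequality to $\hat h$, so it can be dropped when $\cH$ is finite.
For $f,g\in\bH$, let $[f,g]$ be the segment joining them, and let
\[
\osc(f,g)=\sup_{[f,g]}R-\inf_{[f,g]}R.
\]

\begin{Assumption}[Bernstein's condition on segments]
There exist $B>0$ and $\alpha\in(0,1]$ such that
\[
P(\ell_f-\ell_g)^2\le B\,\osc(f,g)^\alpha\quad\text{for all }f,g\in\bH.
\]
\label{as:segment}
\end{Assumption}

Up to a factor $4$ in $B$, this says that every segment, regarded as a hypothesis class of its own, satisfies the classical Bernstein condition.
It puts no restriction on the number or the location of the optimal hypotheses in $\cH$.

For example, suppose that the loss is bounded and \emph{exp-concave}, which means that $f\mapsto e^{-\lambda\ell(z,f)}$ is concave for some $\lambda>0$ and all $z$.
Then
\[
\frac{\ell_f+\ell_g}{2}-\ell_{(f+g)/2}\ge\frac1\lambda\log\cosh\frac{\lambda(\ell_f-\ell_g)}{2}\ge c\,(\ell_f-\ell_g)^2,
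\]
where $c>0$ depends only on $\lambda$ and the bound.
The mean of the left side is at most $\osc(f,g)$.
Hence Assumption \ref{as:segment} holds with $\alpha=1$ and $B=1/c$, for every $P$.
Heavy-tailed examples are given in Section \ref{sec:regression}.
Assumption \ref{as:segment} does not follow from the multi-scale Bernstein condition, which can also hold for losses without curvature.

\begin{Assumption}[Integrable envelope]
There exist a function $F$ and constants $r\in(1,\infty]$ and $W>0$ such that $|\ell_f-\ell_g|\le F$ for all $f,g\in\bH$ and $\|F\|_{L_r(P)}\le W$.
\label{as:envelope}
\end{Assumption}

These three assumptions suffice for our main inequality.
The next one only serves to turn it into a rate.

\begin{Assumption}[Prior mass]
There exist $C_1,C_2,\kappa>0$ such that $\mu(\cH_{\gamma^*+\epsilon})\ge C_1\exp(-C_2\epsilon^{-\kappa})$ for all $\epsilon>0$.
\label{as:prior}
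\end{Assumption}

The last assumption is used when $\eta$ is not required to be small.

\begin{Assumption}[Lipschitz loss and entropy]
The hypotheses take values in $[0,1]$, and $|\ell(z,f)-\ell(z,g)|\le F(z)|f(x)-g(x)|$ for all $z=(x,y)$ and $f,g\in\bH$.
There exist $\mathcal{C},K\ge1$ such that, for every finitely supported probability measure $Q$ and every $\epsilon\in(0,1]$, the class $\cH$ contains an $\epsilon$-net in $L_1(Q)$ of size at most $(K/\epsilon)^{\mathcal{C}}$.
\label{as:entropy}
\end{Assumption}

\section{Fast concentration rates}
\label{sec:rates}

The argument has two steps.

\paragraph{Step 1:}
We show that the posterior gives exponentially small mass to mixtures whose risk exceeds $\gamma^*$ by more than the claimed rate.
To do so, we compare each mixture with the midpoint between it and a good hypothesis.

\paragraph{Step 2:}
We integrate this tail bound and use convexity to control the risk of $\hat h$.

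\medskip
For $0<\theta\le1/(24B)$ and $\delta\in(0,1)$, we set
\[
F_\theta=F\,\mathbf{1}\{F>1/\theta\},\qquad
\psi(\theta,\delta)=(24B\theta)^{1/(1-\alpha)}+\frac{6}{\delta}PF_\theta.
\]
The power $(24B\theta)^{1/(1-\alpha)}$ is read as $0$ when $\alpha=1$.

\subsection{Posterior concentration}

\begin{Theorem}[Posterior concentration]
Suppose that Assumptions \ref{as:convex}--\ref{as:envelope} hold.
Let $n\ge1$, $\delta\in(0,1)$ and $\mu(\cH_\gamma)>0$.
In each of the two cases below, with probability at least $1-\delta$,
\[
\Pi_D\big(f:R(f)>\gamma+\epsilon+t\big)\le e^{-\eta nt/2}\quad\text{for all }t\ge0.
\]
\begin{enumerate}
\item[(a)] We have $\eta\le1/(48B)$ and
\[
\epsilon=\frac{2}{\eta n}\log\frac{4}{\delta\,\mu(\cH_\gamma)}+\psi(2\eta,\delta).
\]
\item[(b)] Assumption \ref{as:entropy} holds, $\eta>0$ and $\theta\in(0,1/(24B)]$ are arbitrary, and
\[
\epsilon=\frac{2}{\eta n}\log\frac{2}{\mu(\cH_\gamma)}+\frac{8H_n+8\log(2/\delta)+20}{\theta n}+\psi(\theta,\delta),
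\]
where $H_n=\mathcal{C}\lceil\log_2(4n)\rceil\log(4Kn)$.
\end{enumerate}
\label{thm:post}
\end{Theorem}

In case (b), the number $\theta$ enters only the bound, so it can be optimized without changing the posterior.

The full proof is in the Appendix, and we describe the idea here.
Suppose that $\cH$ is finite and that $h^*$ is optimal.
The usual argument rules out a bad hypothesis $f$ by comparing it with $h^*$.
It fails when $f$ is far from $h^*$ but has almost the same risk, because sampling noise then decides the comparison.
In exactly this situation, Assumption \ref{as:segment} makes the midpoint $(f+h^*)/2$ much better than $f$.
The posterior can use this fact only if such midpoints have enough prior mass.
By \eqref{eq:self}, the image of any set under $f\mapsto(f+h^*)/2$ has at least $\mu(\{h^*\})/2$ times the prior mass of that set.
This factor does not depend on how complicated $f$ is.

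To make this precise, fix $A\subset\cH$ with $\mu(A)>0$, let $q=\mu(\cdot\mid A)$, and let $a\in(0,1)$.
We define
\[
\Delta_f=\int\big(\ell_f-\ell_{(1-v)f+vh}\big)\,dq(h),\qquad
\Gamma_f=\int(\ell_f-\ell_h)\,dq(h),
\]
and $U_f=(1-a)\Delta_f+a\Gamma_f$.
The two lemmas below are deterministic.

\begin{Lemma}
For every $v\in(0,1/2]$, every data set and every function $\varphi\ge0$,
\[
\int e^{\eta nP_nU_f}\,\varphi(f)^a\,d\Pi_D(f)\le\frac{2}{\mu(A)}\left(\int\varphi\,d\pi\right)^a.
\]
\label{lem:key}
\end{Lemma}

\begin{Lemma}
Suppose that Assumptions \ref{as:convex}--\ref{as:envelope} hold.
Let $v=a=1/2$, $A\subset\cH_\gamma$ and $0<\theta\le1/(24B)$.
Put
\[
\tilde U_f=U_f\,\mathbf{1}\{F\le1/\theta\},\qquad S(f)=(P-P_n)\tilde U_f-2\theta P\tilde U_f^2.
\]
Then every $f\in\bH$ with $R(f)\ge\gamma$ satisfies
\[
R(f)-\gamma\le2P_nU_f+2S(f)+(24B\theta)^{1/(1-\alpha)}+2(P+P_n)F_\theta.
\]
\label{lem:bern}
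\end{Lemma}

Lemma \ref{lem:key} bounds $P_nU_f$ under the posterior.
Lemma \ref{lem:bern} rests on the fact that the functions $U_f$ with $R(f)\ge\gamma$ satisfy Bernstein's condition, even when the excess losses on $\cH$ do not.

\subsection{Learning rates}

\begin{Theorem}[Learning rate]
In either case of Theorem \ref{thm:post}, with probability at least $1-\delta$,
\[
R(\hat h)\le\int R\,d\Pi_D\le\gamma+\epsilon+\frac{2}{\eta n}.
\]
\label{thm:rate}
\end{Theorem}

\begin{proof}
The first inequality is Jensen's.
For the second, Theorem \ref{thm:post} gives
\[
\int(R-\gamma-\epsilon)_+\,d\Pi_D\le\int_0^\infty e^{-\eta nt/2}\,dt=\frac{2}{\eta n}.\qedhere
\]
\end{proof}

To state explicit rates, we put
\[
\beta=\min\left\{\frac1{2-\alpha},\,1-\frac1r\right\},\qquad
\theta(x)=\min\left\{\frac1{24B},\frac1W\right\}x^{1-\beta}\quad(0<x\le1).
\]
The exponent $\beta$ exceeds $1/2$ whenever $r>2$.

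\begin{Corollary}
Suppose that Assumptions \ref{as:convex}--\ref{as:envelope} hold, and fix $\delta\in(0,1)$.
Each bound below holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Let $\cH$ have $M$ elements, with $x=\log(2M)/n\le1$, and let $\mu$ be uniform.
For $\eta=\theta(x)/2$, we have $R(\hat h)-\gamma^*\le\mathcal{O}(x^\beta)$.
\item[(ii)] Under Assumption \ref{as:prior}, for $\eta=\theta(n^{-1/(1+\kappa\beta)})/2$, we have
$R(\hat h)-\gamma^*\le\mathcal{O}(n^{-\beta/(1+\kappa\beta)})$.
\item[(iii)] Under Assumptions \ref{as:prior} and \ref{as:entropy}, for every fixed $\eta>0$,
\[
R(\hat h)-\gamma^*\le\mathcal{O}\left(\Big(\frac{\log^2n}{n}\Big)^{\beta}+n^{-1/(1+\kappa)}\right).
\]
\end{enumerate}
The implied constants depend only on $\delta$, on the constants in the assumptions and, in (iii), on $\eta$.
\label{cor:rates}
\end{Corollary}

\begin{proof}
We have $PF_\theta\le W^r\theta^{r-1}$ if $r<\infty$, and $PF_\theta=0$ if $r=\infty$ and $\theta\le1/W$.
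The definition of $\beta$ gives $1-\beta\ge\beta(1-\alpha)$ and, for finite $r$, $(1-\beta)(r-1)\ge\beta$.
Therefore $x/\theta(x)+\psi(\theta(x),\delta)=\mathcal{O}(x^\beta)$.
We now apply Theorem \ref{thm:rate}.
In (i), take $\gamma=\gamma^*$.
In (ii), take $x=n^{-1/(1+\kappa\beta)}$ and $\gamma=\gamma^*+x^\beta$, noting that $x^{-\kappa\beta}/n=x$.
In (iii), take $\theta=\theta(H_n/n)$ and $\gamma=\gamma^*+n^{-1/(1+\kappa)}$, with $n$ so large that $H_n\le n$.
\end{proof}

The estimator in (iii) uses no knowledge of $\alpha$, $B$, $r$ or $\mathcal{C}$.
For comparison, \cite{Ho} assumes $r\ge4\mathcal{C}$ and a multi-scale Bernstein condition of smallest order $\alpha$, and obtains, for the prior $\mu$, the exponents below
\[
\min\left\{\frac{1-2\sqrt{\mathcal{C}/r}}{2-\alpha},\frac1{1+\kappa}\right\}.
\]
(The statement there has a maximum, but the proof uses both bounds.)

For bounded exp-concave losses, one value of $\eta$ works for all sample sizes and confidence levels.
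Because Lemmas \ref{lem:key} and \ref{lem:bern} are deterministic, the data need not even be independent.

\begin{Corollary}[Optimal aggregation]
Let the loss be bounded and exp-concave, let $\cH$ have $M$ elements, and let $\mu$ be uniform.
Take $\eta=\min\{1/(48B),1/(2W)\}$, where $B$ is as in the example after Assumption \ref{as:segment} and $W$ bounds all loss differences.
Then, for every $P$, $n$ and $\delta$, with probability at least $1-\delta$,
\[
R(\hat h)\le\min_{h\in\cH}R(h)+\frac{2}{\eta n}\Big(1+\log\frac{4M}{\delta}\Big).
\]
More generally, let $Z_1,Z_2,\dots$ be any process with regular conditional distributions, and define the random function
\[
R_n(f)=\frac1n\sum_{i=1}^n\E[\ell(Z_i,f)\mid Z_1,\dots,Z_{i-1}].
\]
With probability at least $1-\delta$, simultaneously for all $n$, the estimator $\hat h_n$ based on the first $n$ observations satisfies
\[
R_n(\hat h_n)\le\min_{h\in\cH}R_n(h)+\frac{2}{\eta n}\Big(1+\log\frac{2M^2}{\delta}\Big).
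\]
\label{cor:agg}
\end{Corollary}

For the square loss, the first bound has the optimal order \cite{Tsybakov,LR}.

\subsection{Necessity of the conditions}

We first show that a fast rate on two-point classes already forces Assumption \ref{as:segment}.
Let $R_Q$ denote the risk under a distribution $Q$.

\begin{Theorem}
Suppose that $R$ is finite and that $|\ell_f-\ell_g|\le W$ for all $f,g\in\bH$.
Let $\alpha\in(0,1]$ and $C>0$.
Suppose that, for all $f,g\in\bH$ and all $n$, some estimator $\tilde h$ with values in $[f,g]$ satisfies
\[
Q^n\Big(R_Q(\tilde h)\le\min\{R_Q(f),R_Q(g)\}+Cn^{-1/(2-\alpha)}\Big)\ge\frac34
\]
for every $Q$ with $1/2\le dQ/dP\le3/2$.
Then Assumption \ref{as:segment} holds with this $\alpha$ and with a constant $B$ that depends only on $C$, $W$ and $\alpha$.
\label{thm:nec}
\end{Theorem}

Together with Corollary \ref{cor:rates}(i), this gives an equivalence for a bounded convex loss on a convex set of hypotheses.
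All two-point subclasses can be learned within their convex hulls at the rate $n^{-1/(2-\alpha)}$, uniformly in the subclass and in $P$, if and only if the tuned Bayes estimator learns all $M$-point subclasses at the rate $(\log M/n)^{1/(2-\alpha)}$, with the same uniformity.

One might hope that a prior on pairs of hypotheses, or on mixtures of $k$ hypotheses, would suffice.
The next result, applied with $M=k+1$, rules this out.

\begin{Theorem}
Fix $M\ge2$, $\eta>0$ and a probability measure $\nu$ on the simplex in $\mathbb{R}^M$ under which almost every point has a zero coordinate.
There is $c>0$ such that the following holds for all large $n$.
There exist $h_1,\dots,h_M$ with values in $[-1,1]$ and a distribution with $|Y|\le2$ such that, for the square loss and the prior given by $\sum_jw_jh_j$ with $w\sim\nu$, the posterior mean has risk at least $\min_jR(h_j)+cn^{-3/4}$ with probability at least $c$.
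\label{thm:short}
\end{Theorem}

\section{Robustness of Bayesian regression}
\label{sec:regression}

We now take $\ell(Z,f)=(Y-f(X))^2$ with $\E Y^2<\infty$, and we write $\|\cdot\|$ for the norm of $L_2(P_X)$.
In this case $\Pi_D$ is the ordinary Bayesian posterior for a working model with Gaussian errors of variance $1/(2\eta)$.
Neither the error distribution nor the regression function needs to be correctly specified.

\paragraph{Heavy-tailed responses}
Suppose that the hypotheses take values in $[0,1]$ and that $\E|Y|^p<\infty$ for some $p>2$.
With $F=2+2|Y|$, we have $|\ell_f-\ell_g|\le F|f-g|$.
We also have $\osc(f,g)\ge\|f-g\|^2/4$, and H\"older's inequality gives
\[
P(\ell_f-\ell_g)^2\le\|F\|_{L_p(P)}^2\,\|f-g\|^{2(1-2/p)}.
\]
Thus Assumptions \ref{as:convex}--\ref{as:envelope} hold with $\alpha=1-2/p$ and $r=p$, and Corollary \ref{cor:rates} applies with $\beta=p/(p+2)$.
This is the minimax exponent found by Audibert \cite{Aud09} for the expected excess risk over finite classes.

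If, in addition, $\E[Y^2\mid X]$ is bounded, then we may take $\alpha=1$ and $\beta=1-1/p$.
This covers the linear model of \cite{Ho}, which has bounded covariates and $t$-distributed errors with $k$ degrees of freedom.
After rescaling, Corollary \ref{cor:rates}(iii) gives every exponent below $\min\{1-1/k,1/(1+\kappa)\}$ under Assumption \ref{as:prior}.
This holds for all $k>2$, in any fixed dimension, and on any bounded parameter set, whether or not it contains the true parameter.

\paragraph{Heavy-tailed hypotheses}
We now drop Assumptions \ref{as:segment}--\ref{as:entropy}.
The hypotheses need only two moments, so the losses may have infinite variance.

\begin{Assumption}[Small-ball condition with constant $\rho$]
There exist $\tau\ge1$ and $\rho\in(0,1]$ such that
\[
\E\min\{g(X)^2,\tau^2\|g\|^2\}\ge\rho\|g\|^2\quad\text{for all }g\in\bH-\bH.
\]
\label{as:sb}
\end{Assumption}

The usual small-ball condition $\mathbb{P}(|g(X)|\ge c_1\|g\|)\ge c_2$ implies Assumption \ref{as:sb} with $\rho=c_1^2c_2$ and $\tau=\max\{c_1,1\}$.
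Conversely, Assumption \ref{as:sb} gives $\mathbb{P}(g(X)^2\ge\rho\|g\|^2/2)\ge\rho/(2\tau^2)$.
So the usual condition says exactly that some $\rho>0$ is admissible.
Uniform integrability of the functions $g^2/\|g\|^2$ says that every $\rho<1$ is admissible.

\begin{Theorem}
Suppose that Assumption \ref{as:sb} holds with $\rho>1/2$.
Choose $v,b>0$ and $\eta$ with
\[
v\le\frac{2\rho-1}{6},\qquad b\ge\tau\diam(\cH),\qquad\eta=\frac{v^2}{32b^2}.
\]
Let $A\subset\cH_\gamma$ with $\mu(A)>0$, and put $T=\sup_{h\in A}\E(|Y-h(X)|-b)_+^2$.
Then, with probability at least $1-\delta$,
\[
R(\hat h)\le\int R\,d\Pi_D\le\gamma+\frac{32b^2}{v^3n}\log\frac{4}{\delta\,\mu(A)}+\frac{3T}{v\delta}.
\]
\label{thm:sb}
\end{Theorem}

Call a regression problem \emph{$(\rho,\tau,p)$-regular} if Assumption \ref{as:sb} holds, $\diam(\cH)\le1$, and some optimal $h^*\in\cH$ satisfies $\|Y-h^*(X)\|_{L_p}\le1$.
Consider such a problem with $\rho>1/2$, $p>2$ and $M$ hypotheses, where $2\le M\le e^n$.
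Take $\mu$ uniform, $A=\{h^*\}$, $v=(2\rho-1)/6$ and $b=\tau(n/\log M)^{1/p}$.
Since $T\le b^{2-p}$, Theorem \ref{thm:sb} gives
\begin{equation}
R(\hat h)-\gamma^*\le\frac{C_{\rho,\tau}}{\delta}\left(\frac{\log M}{n}\right)^{1-2/p}.
\label{eq:sbrate}
\end{equation}
For $p=\infty$ we have $T=0$, and the bound becomes $C_{\rho,\tau}\log(M/\delta)/n$.

The threshold and the rate are both sharp.
In the next theorem, an estimator may return any function of $x$.

\begin{Theorem}
\leavevmode
\begin{enumerate}
\item[(a)] For each $\rho<1/2$, there is $c>0$ with the following property.
For every $n$, there is a class of two linear functions on $\mathbb{R}$ such that every estimator has excess risk at least $c$, with probability at least $1/4$, on some $(\rho,1,\infty)$-regular problem with this class.
\item[(b)] For each $\rho<1$ and $p\in(2,\infty)$, there are $\tau\ge1$ and $c>0$ with the following property.
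For all $1\le d\le n$, there is a class of $2^d$ linear functions on $\mathbb{R}^d$ such that every estimator has excess risk at least $c(d/n)^{1-2/p}$, with probability at least $1/4$, on some $(\rho,\tau,p)$-regular problem with this class.
\end{enumerate}
\label{thm:lower}
\end{Theorem}

\section{Discussions and Conclusions}

For a convex risk that satisfies Bernstein's condition on segments, the slow rates of generalized Bayesian learning on non-convex classes are caused by the prior.
They disappear once the prior allows every mixture to be moved toward a good hypothesis at a fixed cost.
The results also bear on the three directions proposed in \cite{Ho}.
Corollary \ref{cor:agg} treats dependent data for bounded exp-concave losses, Theorem \ref{thm:sb} adapts the small-ball method, and Theorems \ref{thm:nec}, \ref{thm:short} and \ref{thm:lower} give lower bounds.

Several questions remain.
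With heavy tails, our bounds are polynomial in $1/\delta$, and we do not claim that the exponent $1-1/r$ is optimal among all estimators.
Theorems \ref{thm:post}(a) and \ref{thm:sb} require tuning, while Theorem \ref{thm:post}(b) avoids tuning at the price of an entropy condition and logarithmic factors.
We have not settled the boundary case $\rho=1/2$.
Finally, we have not studied the cost of sampling from the posterior.

\appendix

\section{Detailed proofs}

Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, every square-integrable function $u$ with $\theta u\ge-1$ satisfies
\begin{equation}
Pe^{-\theta u}\le\exp(-\theta Pu+\theta^2Pu^2).
\label{eq:mgf}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $L(f)=e^{-\eta n\ell_D(f)}$ and $I=\int L\,d\pi$.
We apply \eqref{eq:self} to $L$, use $\mu\ge\mu(A)q$, and apply Jensen's inequality with respect to $q$.
Keeping only the first term of \eqref{eq:self} gives, for every $f$,
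\[
I\ge\frac{\mu(A)}2\int L\,dq\ge\frac{\mu(A)}2\,L(f)\,e^{\eta nP_n\Gamma_f}.
\]
Keeping only the second term gives
\[
I\ge\frac{\mu(A)}2\iint L\big((1-v)f+vh\big)\,dq(h)\,d\pi(f)\ge\frac{\mu(A)}2\int L(f)\,e^{\eta nP_n\Delta_f}\,d\pi(f).
\]
Since $d\Pi_D=L\,d\pi/I$, we obtain
\[
\int e^{\eta nP_n\Gamma_f}\varphi(f)\,d\Pi_D\le\frac2{\mu(A)}\int\varphi\,d\pi,\qquad
\int e^{\eta nP_n\Delta_f}\,d\Pi_D\le\frac2{\mu(A)}.
\]
The lemma follows from H\"older's inequality with exponents $1/a$ and $1/(1-a)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bern}]
Fix $h\in A$ and let $m=(f+h)/2$.
Since $R(h)\le\gamma\le R(f)$, the maximum of $R$ on $[f,h]$ is $R(f)$.
If $g\in[f,h]$, then $2m-g\in[f,h]$, so convexity gives $R(m)\le(R(g)+R(f))/2$.
Taking the infimum over $g$ yields
\[
R(f)-R(m)\ge\tfrac12\osc(f,h)\ge\tfrac12\big(R(f)-R(h)\big).
\]
We have $U_f=\int[\frac12(\ell_f-\ell_m)+\frac12(\ell_f-\ell_h)]\,dq(h)$.
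Therefore
\[
PU_f\ge\frac14\int\osc(f,h)\,dq(h),\qquad PU_f\ge\frac34\big(R(f)-\gamma\big).
\]
Because $\osc(f,m)\le\osc(f,h)$, Assumption \ref{as:segment} and Jensen's inequality give
\[
PU_f^2\le B\int\osc(f,h)^\alpha\,dq(h)\le4B(PU_f)^\alpha.
\]

Put $t_0=(24B\theta)^{1/(1-\alpha)}$.
Then $8B\theta t^\alpha\le(t+t_0)/3$ for all $t\ge0$.
For $\alpha=1$ this is the bound on $\theta$, and for $\alpha<1$ it follows by considering $t\ge t_0$ and $t\le t_0$ separately.
Also $|U_f|\le F$, so $|U_f-\tilde U_f|\le F_\theta$.
Hence
\begin{align*}
P_nU_f+S(f)&\ge PU_f-2\theta PU_f^2-(P+P_n)F_\theta\\
&\ge\tfrac23PU_f-\tfrac13t_0-(P+P_n)F_\theta\\
&\ge\tfrac12\big(R(f)-\gamma\big)-\tfrac13t_0-(P+P_n)F_\theta.\qedhere
\end{align*}
\end{proof}

Part (b) of Theorem \ref{thm:post} uses the following offset symmetrization bound, which is in the style of \cite{LRS}.

\begin{Lemma}
Let $\mathcal{U}$ be a class of functions with values in $[-1,1]$.
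Suppose that, for every finitely supported probability measure $Q$, it is covered by at most $e^H$ balls of radius $1/n$ in $L_1(Q)$ whose centers take values in $[-1,1]$.
Then, with probability at least $1-\delta$,
\[
\Psi:=\sup_{u\in\mathcal{U}}\big\{(P-P_n)u-2Pu^2\big\}\le\frac{4H+4\log(1/\delta)+10}{n}.
\]
\label{lem:unif}
\end{Lemma}

\begin{proof}
Let $Z_1',\dots,Z_n'$ be an independent sample with empirical measure $P_n'$.
Write $u_i=u(Z_i)$, $u_i'=u(Z_i')$ and $\phi(t)=t-t^2$.
Then
\[
n\big[(P_n'-P_n)u-2P_n'u^2\big]=\sum_i\big[\phi(u_i')-\phi(u_i)-u_i^2-u_i'^2\big].
\]
Let $\sigma_i$ be independent uniform signs.
By Jensen's inequality and the symmetry between $Z_i$ and $Z_i'$,
\[
\E e^{n\Psi/4}\le\E\sup_{u\in\mathcal{U}}\exp\Big(\frac14\sum_i\big[\sigma_i(\phi(u_i')-\phi(u_i))-u_i^2-u_i'^2\big]\Big).
\]
Condition on both samples and cover $\mathcal{U}$ in $L_1((P_n+P_n')/2)$.
Each summand is $5$-Lipschitz in $u_i$ and in $u_i'$.
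Replacing $u$ by a center therefore changes the sum by at most $10$.
For a fixed center, $(\phi(u_i')-\phi(u_i))^2\le8(u_i^2+u_i'^2)$.
Since $\E e^{\sigma_ix}\le e^{x^2/2}$, the mean of the exponential over the signs is at most $1$.
Thus $\E e^{n\Psi/4}\le e^{H+10/4}$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
Take $A=\cH_\gamma$ and $a=1/2$, and set $\theta=2\eta$ in case (a).
With probability at least $1-\delta/2$, we have $P_nF_\theta\le2PF_\theta/\delta$.
On this event, Lemma \ref{lem:bern} gives
\begin{equation}
R(f)-\gamma\le2P_nU_f+2S(f)+\psi(\theta,\delta)\quad\text{whenever }R(f)\ge\gamma.
\label{eq:basic}
\end{equation}

(a) Let $\varphi(f)=e^{\theta nS(f)}$.
Since $|\theta\tilde U_f|\le1$, inequality \eqref{eq:mgf} and independence give $\E\varphi(f)\le1$ for each $f$.
Hence $\int\varphi\,d\pi\le2/\delta$ with probability at least $1-\delta/2$.
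Lemma \ref{lem:key} then yields
\[
\int e^{\eta n[P_nU_f+S(f)]}\,d\Pi_D(f)\le\frac{4}{\delta\,\mu(\cH_\gamma)}.
\]
If $R(f)>\gamma+\epsilon+t$, then by \eqref{eq:basic} the integrand exceeds $e^{\eta nt/2}$ times the right side.
The claim follows from Markov's inequality under $\Pi_D$.

(b) Let $\mathcal{F}$ be the set of mixtures \eqref{eq:prior}, which has posterior probability one.
By repeating its last hypothesis, each $f\in\mathcal{F}$ can be written as $\sum_{j\ge1}2^{-j}h_j$.
Let $k=\lceil\log_2(4n)\rceil$ and fix a finitely supported $Q$.
Replace $h_1,\dots,h_k$ by nearest points of a $1/(4n)$-net of $\cH$, and replace all later $h_j$ by one fixed hypothesis.
This gives at most $e^{H_n}$ mixtures $f'$, with
\[
\|f-f'\|_{L_1(Q)}\le\frac1{4n}+2^{-k}\le\frac1{2n}.
\]
By the Lipschitz condition, $\theta|\tilde U_f-\tilde U_{f'}|\le\frac54|f-f'|$.
So Lemma \ref{lem:unif} applies to $\{\theta\tilde U_f:f\in\mathcal{F}\}$.
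With probability at least $1-\delta/2$,
\[
\sup_{f\in\mathcal{F}}S(f)\le\frac{4H_n+4\log(2/\delta)+10}{\theta n}.
\]
Together with \eqref{eq:basic}, this shows that every $f\in\mathcal{F}$ with $R(f)>\gamma+\epsilon+t$ satisfies $e^{\eta nP_nU_f}>2e^{\eta nt/2}/\mu(\cH_\gamma)$.
We conclude by Lemma \ref{lem:key} with $\varphi=1$ and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:agg}]
Here $\alpha=1$, $F=W$ and $\psi(2\eta,\delta)=0$.
The first claim is therefore Theorem \ref{thm:rate} with $\gamma=\gamma^*$.

For the second claim, let $\bar P_n$ be the average of the conditional laws of $Z_1,\dots,Z_n$ given their pasts, so that $R_n(f)=\bar P_n\ell_f$.
Fix $h\in\cH$, take $A=\{h\}$, $a=1/2$ and $\theta=2\eta$, and put
\[
S_n(f)=(\bar P_n-P_n)U_f-2\theta\bar P_nU_f^2.
\]
By \eqref{eq:mgf}, the process $\int e^{\theta nS_n(f)}\,d\pi(f)$ is a nonnegative supermartingale starting at $1$.
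By Ville's maximal inequality and a union bound, with probability at least $1-\delta$ it is at most $M/\delta$ for all $n$ and all $h$.
On this event, Lemma \ref{lem:key} gives
\[
\int e^{\eta n[P_nU_f+S_n(f)]}\,d\Pi_D(f)\le2M^2/\delta.
\]
The loss is convex and Assumption \ref{as:segment} holds for every distribution.
So Lemma \ref{lem:bern} applies with $\bar P_n$ in place of $P$ and with $\gamma=R_n(h)$.
It gives $R_n(f)-R_n(h)\le2P_nU_f+2S_n(f)$ whenever the left side is nonnegative.
We finish by Markov's inequality and integration of the tail, as in Theorems \ref{thm:post} and \ref{thm:rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
We use Le Cam's two-point method.
After rescaling the loss, we may assume that $W=1$.
Let $u=\ell_f-\ell_g$ and $\sigma^2=P(u-Pu)^2\le1$.
Since $(Pu)^2\le|Pu|^\alpha\le\osc(f,g)^\alpha$, it suffices to bound $\sigma^2$, and we may assume that $\sigma>0$.

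For a constant $c\in(0,1/8]$ to be chosen, put
\[
t=c\,\sigma^{2/\alpha-2},\qquad dQ_\pm=\big(1\pm t(u-Pu)\big)\,dP,\qquad n=\Big\lfloor\frac1{20t^2\sigma^2}\Big\rfloor.
\]
Both densities lie in $[1/2,3/2]$.
Also $20t^2\sigma^2<1$, so $n\ge1/(40t^2\sigma^2)$.
We have $\mathrm{KL}(Q_+\|Q_-)\le\chi^2(Q_+\|Q_-)\le8t^2\sigma^2$.
By Pinsker's inequality, the total variation distance between $Q_+^n$ and $Q_-^n$ is at most $5^{-1/2}<1/2$.
The two events on which $\tilde h$ succeeds under $Q_+$ and under $Q_-$ therefore intersect.
On their intersection,
\begin{align*}
2R(\tilde h)=R_{Q_+}(\tilde h)+R_{Q_-}(\tilde h)&\le R_{Q_+}(g)+R_{Q_-}(f)+2Cn^{-1/(2-\alpha)}\\
&=R(f)+R(g)-t\sigma^2+2Cn^{-1/(2-\alpha)}.
\end{align*}
Since $\tilde h\in[f,g]$, the left side is at least $R(f)+R(g)-2\osc(f,g)$.
Thus
\[
2\osc(f,g)\ge\big(c-80Cc^{2/(2-\alpha)}\big)\sigma^{2/\alpha}.
\]
As $2/(2-\alpha)>1$, we can choose $c=c(C,\alpha)$ so that the bracket is at least $c/2$.
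Then $\sigma^2\le(4/c)^\alpha\osc(f,g)^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Let $k<M$ be the largest number of nonzero coordinates that occurs with positive $\nu$-probability.
By the differentiation theorem for measures, $\nu$-almost every point $w^0$ satisfies
\[
\liminf_{\epsilon\to0}\epsilon^{-M}\nu(|w-w^0|\le\epsilon)>0.
\]
Choose such a point with exactly $k$ nonzero coordinates, and relabel so that $w_1^0=0$.
Let $m$ be its smallest nonzero coordinate.

Put $s=n^{-1/4}$ and $y=(1+s)/2$.
Let $X$ be uniform on $\{1,\dots,M\}$.
Let $Y=sy+\xi$ if $X=1$, where $\xi$ is an independent uniform sign, and let $Y=0$ otherwise.
For $w$ in the simplex, define
\[
f_w(1)=sw_1,\qquad f_w(l)=w_l-(1-w_1)w_l^0\quad(l\ge2).
\]
The map $w\mapsto f_w$ is affine, so $f_w=\sum_jw_jh_j$, where $h_j$ is its value at the $j$th vertex.
We have $MR(f_w)\ge1+s^2(w_1-y)^2$, with equality at the first vertex.
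Hence
\begin{equation}
R(f_w)-R(h_1)\ge s^2(s-2w_1)/M.
\label{eq:gap}
\end{equation}

Let $n_l$ be the number of observations with $X=l$, and let $\bar\xi$ be the average of the $n_1$ observed signs.
Consider the event that $n_l\ge n/(2M)$ for all $l$ and $\bar\xi\le-n^{-1/2}$.
By the law of large numbers and the central limit theorem, its probability has a positive limit.
On this event, $\hat y:=y+\bar\xi/s\le(1-s)/2$, and
\[
G(w):=n\ell_D(f_w)-n\ell_D(f_{w^0})=n_1s^2w_1(w_1-2\hat y)+\sum_{l\ge2}n_lf_w(l)^2.
\]

Write $z=1-w_1$, so that $w_1(w_1-2\hat y)\ge(1-z)(s-z)\ge s-2z$.
For $\nu$-almost every $w$ with $w_1>0$, the maximality of $k$ gives an index $l$ with $w_l=0<w_l^0$.
For this index, $|f_w(l)|\ge mz$.
Therefore
\[
G(w)\ge\frac{n^{1/4}}{2M}-2\sqrt n\,z+\frac{nm^2z^2}{2M}\ge\frac{n^{1/4}}{2M}-\frac{2M}{m^2}.
\]
On the other hand, $G$ is bounded above by a constant on $\{|w-w^0|\le1/n\}$, and this set has prior mass at least a constant times $n^{-M}$.
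So the posterior probability of $\{w_1>0\}$ is $\mathcal{O}(n^Me^{-\eta n^{1/4}/(2M)})$.
For large $n$, the posterior mean of $w_1$ is then at most $s/4$.
By \eqref{eq:gap}, the excess risk of the posterior mean is at least $s^3/(2M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sb}]
We use Lemma \ref{lem:key} with $a=v^2$.
Put $c=(1-a)v+a$, which lies in $[v,2v]$, and put
\[
\theta=\frac{\eta c}{a}\le\frac{v}{16b^2}.
\]
Fix $f\in\bH$ and $h\in A$, and write $g=f-h$ and $\xi=h(X)-Y$.
Then
\[
\ell_f-\ell_h=2\xi g+g^2,\qquad\ell_f-\ell_{(1-v)f+vh}=v\big[2\xi g+(2-v)g^2\big].
\]
Since $a\le cv$, the integrand that defines $U_f$ is
\[
c\big[2\xi g+(2-v)g^2\big]-a(1-v)g^2\ge c\big[2\xi g+(2-2v)g^2\big].
\]
Write $\xi=\xi'+\xi''$, where $\xi'$ is the projection of $\xi$ onto $[-b,b]$.
Then $P\xi''^2\le T$, and
\[
2|\xi''g|\le vg^2+\xi''^2/v,\qquad 2\xi'g+vg^2\ge\max\{2\xi'g,-b^2/v\}.
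\]
The integrand is therefore at least $c(u_{f,h}-\xi''^2/v)$, where
\[
u_{f,h}=\max\{2\xi'g,-b^2/v\}+(2-4v)\min\{g^2,\tau^2\|g\|^2\}.
\]

We next bound the first two moments of $u_{f,h}$.
By Assumption \ref{as:sb} and the identity $2P(\xi g)=R(f)-R(h)-\|g\|^2$,
\begin{align*}
Pu_{f,h}&\ge2P(\xi g)-v\|g\|^2-T/v+(2\rho-4v)\|g\|^2\\
&=R(f)-R(h)+(2\rho-1-5v)\|g\|^2-T/v\\
&\ge R(f)-\gamma+v\|g\|^2-T/v.
\end{align*}
The last line is where $\rho>1/2$ is used.
Since $\tau\|g\|\le b$,
\[
Pu_{f,h}^2\le8b^2\|g\|^2+8\tau^2\|g\|^4\le16b^2\|g\|^2.
\]
Also $\theta u_{f,h}\ge-1$, so \eqref{eq:mgf} gives
\[
Pe^{-\theta u_{f,h}}\le\exp\big(-\theta[R(f)-\gamma-T/v]\big).
\]
By Jensen's inequality, the same bound holds for $u_f=\int u_{f,h}\,dq(h)$.
Consequently, the function
\[
\varphi(f)=\exp\big(\theta n[R(f)-\gamma-T/v-P_nu_f]\big)
\]
satisfies $\E\varphi(f)\le1$.

Let $T_n=P_n\int\xi''^2\,dq(h)$, so that $\E T_n\le T$.
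With probability at least $1-\delta$, we have both $\int\varphi\,d\pi\le2/\delta$ and $T_n\le2T/\delta$.
Since $P_nU_f\ge c(P_nu_f-T_n/v)$ and $a\theta=\eta c$, Lemma \ref{lem:key} gives, on this event,
\[
\int\exp\Big(\eta cn\Big[R(f)-\gamma-\frac{3T}{v\delta}\Big]\Big)\,d\Pi_D(f)\le\frac4{\delta\,\mu(A)}.
\]
The theorem follows from Jensen's inequality and $\eta c\ge v^3/(32b^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Both parts use one hypercube construction, with parameters $\lambda,t>0$, $s\ge1$ and $0<\epsilon<\min\{\lambda,1/2\}$.
Let $L=(\lambda n/\epsilon)^{1/2}>1$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb{R}^d$.
For $\omega\in\{-1,1\}^d$, define $P_\omega$ as follows.
For each $j$, with probability $\epsilon/n$ we have $(X,Y)=(Le_j,stL\omega_j)$.
With the remaining probability $p_0=1-\epsilon d/n\ge1-\epsilon$, the vector $X$ is uniform on $\{-1,1\}^d$ and $Y=0$.

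Let $\cH$ consist of the functions $h_\omega(x)=t\langle\omega,x\rangle$.
A linear function $g=\langle u,\cdot\rangle$ has $\|g\|^2=(p_0+\lambda)|u|^2$, so $\diam(\cH)^2\le4t^2d(1+\lambda)$.
Under $P_\omega$, the optimal hypothesis is $h_\omega$, and
\[
\gamma^*\le t^2d\,[1+\lambda(s-1)^2].
\]

Draw $\omega$ uniformly at random, and let $J$ be the set of indices $j$ for which $Le_j$ does not occur in the sample.
Every estimator $\tilde h$ satisfies
\[
R(\tilde h)\ge\frac\epsilon n\sum_{j\in J}\big(\tilde h(Le_j)-stL\omega_j\big)^2
\ge\lambda s^2t^2|J|-\frac{2\epsilon stL}{n}\sum_{j\in J}\omega_j\tilde h(Le_j).
\]
Since $\E(d-|J|)\le\epsilon d$, we have $|J|\ge(1-2\epsilon)d$ with probability at least $1/2$.
Given the data, the signs $\omega_j$ with $j\in J$ are independent and uniform.
The last sum is therefore nonpositive with conditional probability at least $1/2$.
It follows that, for some $\omega$, with $P_\omega^n$-probability at least $1/4$,
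\begin{equation}
R(\tilde h)-\gamma^*\ge t^2d\,\big[\lambda(2s-1)-1-2\epsilon\lambda s^2\big].
\label{eq:lower}
\end{equation}

(a) Take $d=s=1$.
Since $\rho<1/2$, we can choose $\lambda\in(1,1/\rho-1)$.
Then choose $\epsilon$ so small that $\lambda(1-2\epsilon)>1$ and $(1-\epsilon)/(1+\lambda)\ge\rho$.
Let $t^2=1/(4(1+\lambda))$.
The right side of \eqref{eq:lower} is a positive constant, the diameter is at most $1$, and $|Y-h_\omega(X)|\le t\le1$.
For $g(x)=ux$, we have $u^2\le\|g\|^2\le(1+\lambda)u^2$, so
\[
\E\min\{g(X)^2,\|g\|^2\}\ge p_0u^2\ge\rho\|g\|^2.
\]
Thus the problem is $(\rho,1,\infty)$-regular.

(b) Choose $\lambda\in(0,1)$ and $\tau\ge2$ such that $(1-\lambda)(1-3/\tau^2)\ge\rho(1+\lambda)$.
Put $s=1/\lambda+1/2$ and $\epsilon=\min\{\lambda/2,1/(4\lambda s^2)\}$.
The bracket in \eqref{eq:lower} is then at least $1/2$.

Let $g=\langle u,\cdot\rangle$ with $|u|=1$, so that $1\le\|g\|^2\le1+\lambda$.
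Under the uniform law on $\{-1,1\}^d$, the function $g$ has second moment $1$ and fourth moment at most $3$.
Since $\min\{g^2,\tau^2\}\ge g^2-g^4/\tau^2$, we obtain
\[
\E\min\{g(X)^2,\tau^2\|g\|^2\}\ge p_0(1-3/\tau^2)\ge\rho\|g\|^2.
\]
So Assumption \ref{as:sb} holds.

Finally, set $t^2d=c_0(d/n)^{1-2/p}$.
By Khintchine's inequality,
\[
\E|Y-h_\omega(X)|^p\le C_p(t^2d)^{p/2}+\frac{\epsilon d}{n}\Big(\frac{s^2t^2\lambda n}{\epsilon}\Big)^{p/2}\le C_{p,\rho}\,c_0^{p/2}.
\]
For small $c_0=c_0(p,\rho)$, this moment and the diameter are both at most $1$.
The problem is then $(\rho,\tau,p)$-regular, and \eqref{eq:lower} gives the claim with $c=c_0/2$.
\end{proof}

\end{document}
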